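\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stable Feedback Nash Equilibria in Arbitrarily Many Copies of a Discounted Linear Quadratic Game: Undecidability for Five Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary linear feedback Nash equilibria (FNE) that arise when the same $N$ players face several independent copies of a discounted linear quadratic (LQ) game. Each copy has dynamics $x_{t+1}=ax_t+\sum_iu_{i,t}$ in $\R^n$, unit input weights and positive definite state weights. Nothing in the model couples the copies, but an equilibrium can. For every discount factor below one, there is an open set of such five-player games that have no stabilizing FNE although two copies have one. Our main result is that, for every $N\geq5$ and every rational discount factor below one, it is undecidable whether some number of copies has a stabilizing FNE. For $N\geq5$, the worst equilibrium cost per copy, over all numbers of copies, is uncomputable even without discounting. The proof is a reduction from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ on entangled provers. For scalar games, we characterize all FNE of any number of copies by sums of projections, and we show that copies have a stabilizing FNE only if the game itself has one.
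\end{abstract}

\begin{IEEEkeywords}
Linear quadratic games, feedback Nash equilibrium, stability, undecidability
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a linear quadratic (LQ) dynamic game~\cite{basar}, several agents steer one linear system and each of them minimizes its own quadratic cost. A feedback Nash equilibrium (FNE) is a profile of gains that no agent wants to change unilaterally. Over an infinite horizon the FNE solve coupled algebraic Riccati equations, whose solution set is well understood mainly for a scalar state. Scalar $N$-player games have at most $2^N-1$ equilibria, as shown in~\cite{engwerda} for continuous time and in~\cite{nortmann} for discrete time, and the two-player case is treated algebraically in~\cite{salizzoni}. In~\cite{cavalagli}, Cavalagli, Bemporad and Zanon add a discount factor and observe that an equilibrium of finite cost need not stabilize the system. They therefore separate FNE from \emph{stable} FNE. They also show that, once the closed-loop pole is fixed, each player chooses between two ``hyperbolic'' gains, so that all equilibria are found by examining $2^N$ sign patterns.

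The simplest way to pass to larger systems is to let the same players control $m$ independent copies of one plant, such as $m$ identical markets or resource stocks. For a single controller nothing happens, since the optimal gain is repeated $m$ times. For repeated price competition, Bernheim and Whinston~\cite{bernheim} proved a similar irrelevance result for identical firms with constant returns in identical markets. For LQ games, Huang \emph{et al.}~\cite[App.~6]{huang} obtain a continuum of equilibria by placing two scalar equilibria along orthogonal directions and rotating them. These equilibria still decouple in suitable coordinates, and they have the same poles as the scalar ones.

In this paper we show that copies do not decouple in general, and that their effect on stability cannot be predicted by any algorithm. We keep the model of~\cite{cavalagli} and only replace its scalar state weights by matrices. For every $N\geq5$ and every rational discount factor $\gamma<1$, it is undecidable whether some number of copies of a given game has a stable FNE (Theorem~\ref{thm:main}). For $N\geq5$ and rational $\gamma\leq1$, the worst equilibrium cost per copy is uncomputable. With one more player and one cross term in a cost, it is undecidable whether some number of copies has any FNE at all (Corollary~\ref{cor:existence}). The underlying effect is already present on an open set of five-player games with four states, where one copy has no stable FNE and two copies have one (Theorem~\ref{thm:open}). We then solve the scalar case, where the signs of~\cite{cavalagli} turn into projections that need not commute (Theorem~\ref{thm:scalar}). There, copies can create new poles, but never a faster one.

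The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji \emph{et al.}~\cite{mipre}, which we use in the form given in~\cite{bcv}. Earlier undecidability results for relations among matrices or projections are due to Slofstra~\cite{slofstra} and Fritz~\cite{fritz}. Sums of projections were studied by Kruglyak, Rabanovich and Samoilenko~\cite{krs,krs2} and applied to quantum correlations in~\cite{dpp}. The new step here is a trace estimate for the coupled Riccati equations. For a suitable family of games, it shows that every stable FNE is close to a projective measurement, with an error that does not depend on the number of copies.

\emph{Notation.}
We write $[N]=\{1,\ldots,N\}$. The spectral radius, spectral norm and Frobenius norm are $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$. For a real matrix $X$ of order $k$ we set $\tau(X)=\tr(X)/k$, $\|X\|_1=\tau((X^\top X)^{1/2})$ and $\|X\|_2=\tau(X^\top X)^{1/2}$. Projections are always orthogonal. A \emph{resolution} is a finite family of projections whose sum is $I$, so that their ranges are mutually orthogonal. We let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The \emph{realification} $X+\mathrm{i}Y\mapsto X\otimes I_2+Y\otimes J$ preserves sums, products and adjoints.

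\section{Problem Statement}\label{sec:problem}
A game $\G$ has a state $x_t\in\R^n$ and inputs $u_{i,t}\in\R^n$, with dynamics and costs
\begin{align}
x_{t+1}&=ax_t+\sum_{i=1}^Nu_{i,t},\label{eq:dyn}\\
V_i(x_0)&=\sum_{t=0}^\infty\gamma^t\left(x_t^\top Q_ix_t+|u_{i,t}|^2\right),\label{eq:cost}
\end{align}
where $a>0$, $\gamma\in(0,1]$ and $Q_i\succ0$. The case $a<0$ follows by changing the sign of all gains. For $n=1$ this is the game of~\cite{cavalagli}. As in that work, strategies are stationary and linear throughout, $u_{i,t}=K_ix_t$. The closed-loop matrix is $F=aI+\sum_iK_i$.

\begin{definition}[FNE and stable FNE~\cite{cavalagli}]
The profile $(K_1,\ldots,K_N)$ is an FNE if no player $i$ can lower $V_i(x_0)$, for any $x_0$, by changing $K_i$ alone. It is a stable FNE if also $\rho(F)<1$.
\end{definition}

\begin{definition}[Copies]
The game $\G^m$ consists of $m$ copies of~\eqref{eq:dyn}, each with its own state and inputs. Every player observes all $m$ states and pays the sum of its $m$ costs. Equivalently, $\G^m$ is the game on $\R^n\otimes\R^m$ with weights $Q_i\otimes I_m$.
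\end{definition}

Repeating a stable FNE of $\G$ gives a stable FNE of $\G^m$. We ask whether $\G^m$ can have a stable FNE when $\G$ has none, and how this can be recognized. The next two results hold for every game of the form~\eqref{eq:dyn}--\eqref{eq:cost}, and hence for $\G^m$. We set $\alpha=\gamma a^2$ and $\bar Q=\gamma\sum_iQ_i$.

\begin{proposition}[Equilibrium equations]\label{prop:riccati}
The FNE are exactly the profiles $K_i=-P_iF$, where $P_1,\ldots,P_N\succ0$ solve
\begin{subequations}\label{eq:riccati}
\begin{align}
P_i&=\gamma Q_i+\gamma F(P_i+P_i^2)F,\quad i\in[N],\label{eq:riccati_a}\\
F&=aT^{-1},\qquad T=I+\textstyle\sum_iP_i.\label{eq:riccati_b}
\end{align}
\end{subequations}
The costs are $V_i(x_0)=x_0^\top P_ix_0/\gamma$, and the FNE is stable if and only if $T\succ aI$.
\end{proposition}
\begin{proof}
When the other gains are fixed, player $i$ solves a discounted regulator problem with state matrix $F-K_i$, input matrix $I$ and positive definite weights. Its value is $x^\top P_ix/\gamma$, where $P_i$ is the unique positive definite solution of the Bellman equation, and its optimal gain is the unique minimizer in that equation~\cite{basar}. Hence $K_i$ is optimal if and only if some $P_i\succ0$ satisfies
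\[
K_i=-P_iF,\qquad P_i/\gamma=Q_i+K_i^\top K_i+F^\top P_iF.
\]
Given the first relation, $F=aI+\sum_iK_i$ is equivalent to $TF=aI$. In particular $F$ is symmetric and positive definite, and the claims follow.
\end{proof}

Multiplying~\eqref{eq:riccati_a} by $T$ on both sides and summing over the players gives the \emph{aggregate identity}
\begin{equation}\label{eq:aggregate}
T^3-T^2-T\bar QT=\alpha\Big(T-I+\sum_iP_i^2\Big).
\end{equation}

\begin{lemma}\label{lem:bound}
At every FNE, $\lambda=\|T\|$ satisfies
\begin{equation}\label{eq:bound}
(\lambda-1)(\lambda-\alpha)\leq\|\bar Q\|\lambda,
\end{equation}
and hence $\lambda\leq1+\alpha+\|\bar Q\|$. At least one FNE exists.
\end{lemma}
\begin{proof}
Since $0\prec P_i\preceq(\lambda-1)I$, we have $\sum_iP_i^2\preceq(\lambda-1)(T-I)$. Evaluating~\eqref{eq:aggregate} on a top eigenvector of $T$ gives $\lambda^3-\lambda^2-\|\bar Q\|\lambda^2\leq\alpha\lambda(\lambda-1)$, which is~\eqref{eq:bound}.

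Let $\Phi_i(P)$ be the right side of~\eqref{eq:riccati_a}, with $F$ given by~\eqref{eq:riccati_b}, and fix $b>\alpha+\|\bar Q\|$. Put $s(P)=\min\{1,b/\|\sum_i\Phi_i(P)\|\}$. By Brouwer's theorem, $P\mapsto s(P)\Phi(P)$ has a fixed point in $\{P_i\succeq0,\ \|\sum_iP_i\|\leq b\}$. This point solves~\eqref{eq:riccati} for the data $(\sqrt s\,a,sQ_i)$. The bound just proved gives $\|\sum_iP_i\|<b$, which forces $s=1$.
\end{proof}

Equilibria therefore always exist, and only their stability is in question. We also consider the \emph{worst cost per copy}
\begin{equation}\label{eq:worst}
\mathcal V(\G)=\sup_{m\geq1}\ \sup_{\text{FNE of }\G^m}\ \frac n\gamma\big(\tau(T)-1\big).
\end{equation}
The quantity maximized is $\frac1m\sum_i\mathbb E\,V_i(x_0)$ for a random initial state with $\mathbb E\,x_0x_0^\top=I$. By Lemma~\ref{lem:bound}, $\mathcal V(\G)$ is finite.

\section{The General Setting}\label{sec:general}
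We first show that stable FNE detect a geometric property of a family of subspaces. We then show that this property is undecidable for five subspaces. Fixed matrices act on $m$ copies through $\otimes I_m$, which we omit from the notation.

\begin{definition}[Defect]\label{def:defect}
A \emph{test} is a family $W=(W_1,\ldots,W_N)$ of real $n\times n$ matrices with $W_i\succeq0$ and $\sum_iW_i=I$. Its defect on $m$ copies is
\[
\delta_m(W)=\min\sum_{i=1}^N\tau(W_iE_i),
\]
where the minimum is over the compact set of resolutions $(E_1,\ldots,E_N)$ of $\R^n\otimes\R^m$.
\end{definition}

Thus $\delta_m(W)=0$ exactly when $\R^n\otimes\R^m$ is an orthogonal sum of $N$ subspaces, the $i$-th of which lies in $(\ker W_i)\otimes\R^m$. We need a rounding lemma of a standard type~\cite{kps}, which we prove for completeness.

\begin{lemma}\label{lem:round}
Let $b\geq1$ and let $Y_1,\ldots,Y_k$ be symmetric matrices with $\|Y_i\|\leq b$, $\|\sum_iY_i-I\|_2\leq\eta$, and $\|Y_iY_j\|_2\leq\eta$ for $i\neq j$. Then some resolution satisfies $\|E_i-Y_i\|_2\leq8bk^3\eta$ for all $i$.
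\end{lemma}
\begin{proof}
Let $H=\sum_jjY_j$. The matrix
\[
(H-iI)Y_i=\sum_{j\neq i}(j-i)Y_jY_i+i\Big(\sum_jY_j-I\Big)Y_i
\]
has $\|\cdot\|_2$ norm at most $2bk^2\eta$. Assign each eigenvalue of $H$ to a nearest $j\in[k]$, and let $E_j$ be the corresponding spectral projection. An eigenvalue assigned to $j\neq i$ is at distance at least $1/2$ from $i$, so $\|E_jY_i\|_2\leq4bk^2\eta$. The claim follows from
\[
E_i-Y_i=E_i\Big(I-\sum_jY_j\Big)+\sum_{j\neq i}(E_iY_j-E_jY_i).\qedhere
\]
\end{proof}

We now attach a game to a test $W$. Fix a radius $r>0$ with $\gamma r^2<1$. For small $\eps>0$ put
\begin{equation}\label{eq:parameters}
\begin{gathered}
f=(1-\eps^2)r,\qquad\zeta=\gamma f^2,\qquad\nu=2N-1,\\
\beta=1/\zeta-1-4\eps,\qquad\theta=1+\nu\eps+\beta,\\
C_i=\eps(2I-W_i),\qquad g(s)=s-\zeta(s+s^2),
\end{gathered}
\end{equation}
so that $\sum_iC_i=\nu\eps I$. The game $\G_{W,\eps}$ has the data
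\begin{equation}\label{eq:game}
a=f\theta,\qquad Q_i=g(C_i)/\gamma.
\end{equation}
They are rational whenever $W$, $\gamma$, $r$ and $\eps$ are. The plant is unstable and the state weights are small. The idea is that a fast equilibrium must leave each direction of the state space to a single player, and that player $i$ acts strongly enough only on $\ker W_i$, where its weight is largest.

\begin{proposition}\label{prop:game}
Let $N\geq3$. There are $\eps_0,c_0>0$, depending only on $(N,\gamma,r)$, such that for every test $W$, every $\eps\in(0,\eps_0]$ and every $m$, the weights in~\eqref{eq:game} are positive definite and the following hold.
\begin{enumerate}
\item[(i)] If $\delta_m(W)=0$, then $\G_{W,\eps}^m$ has an FNE with $T=\theta I$ and $F=fI$.
\item[(ii)] If $\delta_m(W)>c_0\eps$, then every FNE of $\G_{W,\eps}^m$ has $\tau(T)<(1-\eps^2)\theta$ and $\rho(F)>r$.
\end{enumerate}
\end{proposition}
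\begin{proof}
Throughout, $\eps$ is small, and the constants in $O(\cdot)$ depend only on $(N,\gamma,r)$. The numbers $\zeta$, $1-\zeta$, $\beta$ and $\theta-1$ are bounded above and bounded away from zero. The spectrum of $C_i$ lies in $[\eps,2\eps]$, where $g>0$, so $Q_i\succ0$.

(i) Take a resolution with $W_iE_i=0$ and put $P_i=C_i+\beta E_i$. Then $T=\theta I$ and $F=fI$, so~\eqref{eq:riccati_a} reads $g(P_i)=g(C_i)$. The matrices $C_i$ and $E_i$ commute. On $\ker E_i$ we have $P_i=C_i$. On the range of $E_i$ we have $C_i=2\eps I$ and $P_i=(1/\zeta-1-2\eps)I$. Since $g(s)=g(1/\zeta-1-s)$, the equation holds.

(ii) If $\rho(F)\leq r$, then $T\succeq(a/r)I=(1-\eps^2)\theta I$. It is therefore enough to take an FNE with
\begin{equation}\label{eq:hyp}
\tau(T)\geq(1-\eps^2)\theta
\end{equation}
and to show that $\delta_m(W)=O(\eps)$. With $q=(1-\zeta)\nu\eps$ we have
\[
\alpha=\zeta\theta^2=\theta+O(\eps),\qquad\|\bar Q-qI\|=O(\eps^2).
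\]

\emph{Step 1: $T$ is close to $\theta I$.} By~\eqref{eq:bound}, either $\|T\|\leq\alpha$ or $\|T\|-\alpha\leq\|\bar Q\|\alpha/(\alpha-1)$. Hence $T\preceq(\theta+O(\eps))I$, and in particular $\|P_i\|=O(1)$. Together with~\eqref{eq:hyp} this gives $\|T-\theta I\|_1=O(\eps)$. Let $Z=\sqrt\gamma F=\sqrt\zeta\,\theta T^{-1}$. Since $T\succeq I$,
\[
\|Z\|=O(1),\qquad\|Z-\sqrt\zeta I\|_1=O(\eps).
\]

\emph{Step 2: $X_i=P_i-C_i$ is nearly positive semidefinite.} Write $X_i=X_i^+-X_i^-$ for the decomposition into positive and negative parts. Since $P_i\succ0$, we have $\|X_i^-\|\leq2\eps$. Dropping the term $ZP_i^2Z\succeq0$ from~\eqref{eq:riccati_a} gives
\[
X_i\succeq ZX_iZ+S_i\succeq-ZX_i^-Z+S_i,
\]
where $S_i=ZC_iZ-\zeta C_i-\zeta C_i^2$. By Step~1, $\|S_i\|_1=O(\eps^2)$. Taking the trace against the projection onto the range of $X_i^-$, we find
\begin{align*}
\tau(X_i^-)&\leq\tau(Z^2X_i^-)+\|S_i\|_1\\
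&\leq\zeta\tau(X_i^-)+2\eps\|Z^2-\zeta I\|_1+O(\eps^2).
\end{align*}
Therefore $\tau(X_i^-)=O(\eps^2)$.

\emph{Step 3: the trace of the aggregate identity.} Let $X=\sum_iX_i=T-(1+\nu\eps)I$ and
\[
\mathcal D=\sum_{i\neq j}\tau(X_iX_j)+2\eps\sum_i\tau(W_iX_i).
\]
Expanding $P_i^2=(X_i+C_i)^2$ gives
\[
\sum_i\tau(P_i^2)=\tau(X^2)+4\eps\tau(X)-\mathcal D+O(\eps^2).
\]
The trace of~\eqref{eq:aggregate} then reads $\mathcal D=\tau(h(T))+O(\eps^2)$, with the cubic
\begin{align*}
h(s)={}&s-1+(s-1-\nu\eps)^2+4\eps(s-1-\nu\eps)\\
&-s^2(s-1-q)/\alpha.
\end{align*}
From~\eqref{eq:parameters} we get $h(\theta)=\beta(1+\beta+4\eps-1/\zeta)=0$ and $h'(\theta)=1-\theta+O(\eps)<0$. The Taylor expansion at $\theta$ is
\[
h(s)=h'(\theta)(s-\theta)-\frac{(s-\theta)^2}{\alpha}\,(s-1+2\theta-\alpha-q).
\]
The last factor is positive for $s\geq1$, so $h$ lies below its tangent at $\theta$ on the spectrum of $T$. By~\eqref{eq:hyp}, $\tau(h(T))\leq|h'(\theta)|\theta\eps^2$. Hence $\mathcal D\leq O(\eps^2)$.

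\emph{Step 4: rounding.} By Step~2, replacing every $X_i$ by $X_i^+$ changes $\mathcal D$ by $O(\eps^2)$. After this change all terms of $\mathcal D$ are nonnegative, so each is $O(\eps^2)$. The matrices $Y_i=X_i^+/\beta\succeq0$ thus satisfy $\|Y_i\|=O(1)$ and, for $i\neq j$,
\begin{align*}
\|Y_iY_j\|_2^2&\leq\|Y_i\|\,\|Y_j\|\,\tau(Y_iY_j)=O(\eps^2),\\
\|W_i^{1/2}Y_i\|_2^2&\leq\|Y_i\|\,\tau(W_iY_i)=O(\eps).
\end{align*}
Moreover, $\beta(\sum_iY_i-I)=T-\theta I+\sum_iX_i^-$. Since $\|\cdot\|_2^2\leq\|\cdot\|\,\|\cdot\|_1$, we get $\|\sum_iY_i-I\|_2^2=O(\eps)$. Lemma~\ref{lem:round} provides a resolution with $\|E_i-Y_i\|_2=O(\sqrt\eps)$. For this resolution, $\tau(W_iE_i)=\|W_i^{1/2}E_i\|_2^2=O(\eps)$.
\end{proof}

The constant $c_0$ does not depend on $m$, so one choice of $\eps$ serves all numbers of copies at once. We next describe the undecidable problem that will be encoded in a test.

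\begin{definition}[Constraint system]
A constraint system is a partition of a set $[d]$ into nonempty \emph{classes}, together with a set $\mathcal E$ of two-element subsets of $[d]$ called \emph{conflicts}. Any two elements of one class are in conflict. An $m$-\emph{assignment} is a family of real $m\times m$ projections $y_1,\ldots,y_d$ that forms a resolution on each class. Its \emph{violation} is $\sum_{\{j,l\}\in\mathcal E}\tau(y_jy_l)$.
\end{definition}

Note that $\tau(y_jy_l)=\|y_jy_l\|_2^2$, so the violation is zero exactly when $y_jy_l=0$ for all conflicts.

\begin{lemma}[$\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre,bcv}]\label{lem:mip}
From a Turing machine one can compute a constraint system with the following property. If the machine halts, some assignment has violation $0$. Otherwise every assignment, of every order $m$, has violation at least $1/2$.
\end{lemma}
\begin{proof}
We only translate the cited theorem. A nonlocal game has finite sets of questions and answers, a distribution on pairs of questions, and a rule that accepts or rejects each pair of answers to them. A synchronous strategy attaches to each question a resolution of $\mathbb C^m$ indexed by the answers. It returns two answers with probability equal to the normalized trace of the product of their projections. By~\cite[Thm.~1.1]{bcv}, one can compute from the machine a nonlocal game such that some synchronous strategy is never rejected if the machine halts, and every synchronous strategy is rejected with probability at least $1/2$ otherwise.

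Take the question--answer pairs as elements, with one class per question. Put two elements of different classes in conflict if, in some order, their questions have positive probability and their answers are rejected. Add one element that forms a class by itself, so that its projection is $I$. Put it in conflict with each element whose question is paired with itself with positive probability and whose answer, given twice, is rejected. The violation of an assignment is then at least its rejection probability. A strategy that is never rejected gives, by realification, an assignment of violation $0$.
\end{proof}

\begin{proposition}\label{prop:five}
Let $N\geq5$. From a constraint system one can compute a rational test $W=(W_1,\ldots,W_N)$ and an integer $c_1\geq1$ such that, for every $m$:
\begin{enumerate}
\item[(i)] if some $m$-assignment has violation $0$, then $\delta_m(W)=0$;
\item[(ii)] some $m$-assignment has violation at most $c_1\delta_m(W)$.
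\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
Fix $N\geq5$ and a rational $\gamma\in(0,1]$. Let the input be a game~\eqref{eq:dyn}--\eqref{eq:cost} of arbitrary dimension $n$, with rational $a$ and $Q_1,\ldots,Q_N$.
\begin{enumerate}
\item[(i)] If $\gamma<1$, no algorithm decides whether $\G^m$ has a stable FNE for some $m\geq1$. When such an $m$ exists, the least one is not bounded by any computable function of the input.
\item[(ii)] No algorithm, given $\G$ and a rational $\eta>0$, returns a number within $\eta$ of $\mathcal V(\G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=1$ if $\gamma<1$, and $r=1/2$ if $\gamma=1$. The constants $\eps_0$ and $c_0$ of Proposition~\ref{prop:game} are now fixed, and we may take them rational. Given a Turing machine, compute $W$ and $c_1$ by Lemma~\ref{lem:mip} and Proposition~\ref{prop:five}. Choose a rational $\eps\in(0,\eps_0]$ with $c_0\eps<1/(2c_1)$, and let $\G=\G_{W,\eps}$.

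If the machine halts, then $\delta_m(W)=0$ for some $m$. By Proposition~\ref{prop:game}(i), $\G^m$ has an FNE with $F=fI$, where $f<r$, and
\[
\mathcal V(\G)\geq n(\theta-1)/\gamma.
\]
If it does not halt, then $\delta_m(W)\geq1/(2c_1)>c_0\eps$ for all $m$. By Proposition~\ref{prop:game}(ii), every FNE of every $\G^m$ has $\rho(F)>r$, and
\[
\mathcal V(\G)\leq n(\theta-1)/\gamma-n\theta\eps^2/\gamma.
\]
An algorithm as in (i), or one as in (ii) run with $\eta=n\theta\eps^2/(3\gamma)$, would thus solve the halting problem.

For each fixed $m$, the existence of a stable FNE is a finite system of polynomial equations and inequalities by Proposition~\ref{prop:riccati}, so it is decidable~\cite{tarski}. A computable bound on $m$ would therefore give an algorithm for (i).
\end{proof}

Part (i) needs discounting, because for $\gamma=1$ every FNE is stable. A single cross term turns it into a statement on the existence of equilibria, which includes the undiscounted case. Given $\G$ and $\sigma>0$, let $\G_\sigma$ be the game with one more input $u_{N+1}$ in~\eqref{eq:dyn}. The new player has stage cost $\sigma|x|^2+|u_{N+1}|^2$, and in the cost of player $N$ the term $|u_N|^2$ becomes $|u_N+u_{N+1}|^2$.

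\begin{corollary}\label{cor:existence}
Fix $N\geq5$ and a rational $\gamma\in(0,1]$. No algorithm decides, from rational $\G$ and $\sigma$, whether $\G_\sigma^m$ has an FNE for some $m\geq1$.
\end{corollary}
\begin{proof}
Take $r$ and $\G$ as in the last proof, and define $\sigma$ by $\sqrt\sigma=(1-\gamma r^2)/(2\gamma r)$. The first $N$ players are at best responses exactly when $(K_1,\ldots,K_{N-1},K_N+K_{N+1})$ is an FNE of $\G^m$. That FNE has the same closed-loop matrix $F$. The new player is at a best response exactly when $K_{N+1}=-PF$ for some $P\succ0$ with
\begin{equation}\label{eq:watch}
P=\gamma\sigma I+\gamma F(P+P^2)F.
\end{equation}
Thus $\G_\sigma^m$ has an FNE if and only if~\eqref{eq:watch} is solvable at some FNE of $\G^m$.

If the machine halts, we can take $F=fI$ with $f<r$. Then $1-\gamma f^2>2\gamma f\sqrt\sigma$, so~\eqref{eq:watch} has a positive scalar solution. Conversely, assume~\eqref{eq:watch}. Let $v$ be a unit eigenvector of $F$ with eigenvalue $s$, and put $p=v^\top Pv$. Then $p\geq\gamma\sigma+\gamma s^2(p+p^2)$, whence
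\[
1-\gamma s^2\geq\gamma\sigma/p+\gamma s^2p\geq2\gamma s\sqrt\sigma.
\]
This means $s\leq r$. Hence $\rho(F)\leq r$, and the machine halts.
\end{proof}

\section{The Scalar Setting}\label{sec:scalar}
For $n=1$ the equilibria of all copies can be described completely. Write $Q_i=\sigma_i$, $\bar\sigma=\max_i\sigma_i$ and $\bar f=\sqrt{\bar\sigma+1/\gamma}-\sqrt{\bar\sigma}$. In this section $f>0$ denotes an arbitrary closed-loop pole. The $N$ quadratics
\begin{equation}\label{eq:quadratic}
p=\gamma\sigma_i+\gamma f^2(p+p^2)
\end{equation}
all have positive roots $p_i^-(f)\leq p_i^+(f)$ exactly when $f\leq\bar f$. The gains $-fp_i^\pm(f)$ form the hyperbolic pair of~\cite{cavalagli}. Put
\[
\chi_i=p_i^+-p_i^-,\qquad\chi_0=\frac af-1-\sum_ip_i^-.
\]

\begin{theorem}\label{thm:scalar}
Let $n=1$. A profile is an FNE of $\G^m$ if and only if it is an orthogonal direct sum of blocks
\[
F=fI,\qquad K_i=-f\big(p_i^-(f)I+\chi_i(f)\Pi_i\big),
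\]
where in each block $f\in(0,\bar f]$ and the $\Pi_i$ are projections with
\begin{equation}\label{eq:projections}
\sum_{i=1}^N\chi_i(f)\Pi_i=\chi_0(f)I.
\end{equation}
\end{theorem}
\begin{proof}
Take an FNE and put $M_i=\gamma(P_i+P_i^2)\succ0$. By~\eqref{eq:riccati_a},
\[
\big(M_i^{1/2}FM_i^{1/2}\big)^2=M_i^{1/2}(P_i-\gamma\sigma_iI)M_i^{1/2}.
\]
Since $F\succ0$ and positive square roots are unique, $F$ is a function of $P_i$. Hence the eigenspaces of $F$ are invariant under every $P_i$. On the eigenspace of $f$, the eigenvalues of $P_i$ solve~\eqref{eq:quadratic}. Thus $f\leq\bar f$ and $P_i=p_i^-I+\chi_i\Pi_i$ for a projection $\Pi_i$. Condition~\eqref{eq:projections} is then $T=(a/f)I$. Conversely, every such block solves~\eqref{eq:riccati}, and so does an orthogonal sum of blocks.
\end{proof}

For $m=1$ each $\Pi_i$ is $0$ or $1$, and~\eqref{eq:projections} gives the $2^N$ equations of~\cite{cavalagli}. The equilibria that do not decouple in any orthonormal basis are those whose gains fail to commute.

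\begin{corollary}\label{cor:scalar}
Let $n=1$. For every $m$, the game $\G^m$ has a stable FNE if and only if $\G$ has one, and the supremum in~\eqref{eq:worst} may be restricted to $m=1$. If $N\leq2$, every FNE of $\G^m$ is a product of FNE of $\G$ in some orthonormal basis.
\end{corollary}
\begin{proof}
Let $f$ be a pole of an FNE of $\G^m$. We show that $\G$ has an FNE with pole at most $f$. Since $T=aF^{-1}$, this proves the first two claims. If $\chi_0(f)=0$, take all $\Pi_i=0$. Otherwise $\chi_j\Pi_j\neq0$ for some $j$, and~\eqref{eq:projections} gives $\chi_0(f)\geq\chi_j(f)$. As $s\to0$ we have $\chi_0(s)=a/s+O(1)$ and $\chi_j(s)=1/(\gamma s^2)+O(1)$. Hence $\chi_0(s)=\chi_j(s)$ for some $s\in(0,f]$, which is a scalar FNE in which only $\Pi_j$ equals $1$.

For $N\leq2$, the sum of the gains is scalar on each block. The symmetric matrices $K_i$ therefore commute and are simultaneously diagonalizable.
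\end{proof}

In the symmetric game $\sigma_i=\sigma$, condition~\eqref{eq:projections} reads
\[
\sum_i\Pi_i=\pi(f)I,\qquad\pi(f)=\chi_0(f)/\chi_1(f),
\]
for $f<\bar f$. In~\cite{cavalagli}, the number $\pi(f)$ counts the players on one branch and must be an integer. With copies, it may be any element of the set $\Sigma_N$ of numbers $s$ such that $sI$ is a sum of $N$ projections in some finite dimension. By realification, it does not matter whether these are real or complex. It is proved in~\cite{krs,krs2} that $\Sigma_N=\{0,\ldots,N\}$ for $N\leq2$, that
\[
\Sigma_3=\{0,1,\tfrac32,2,3\},\quad\Sigma_4=\{2\}\cup\{2\pm\tfrac2k:k=1,2,\ldots\},
\]
and that for $N\geq5$ the set $\Sigma_N$ contains every rational number between $(N-\sqrt{N^2-4N})/2$ and $(N+\sqrt{N^2-4N})/2$.

\begin{corollary}\label{cor:symmetric}
Let $n=1$, $\sigma_i=\sigma$ and $a>(N-1)\sqrt\sigma+\sqrt{\sigma+1/\gamma}$. The poles of the FNE of all the games $\G^m$ form the set $\{f\in(0,\bar f):\pi(f)\in\Sigma_N\}$. This set is finite for $N\leq3$, infinite with finitely many accumulation points for $N=4$, and dense in some interval for $N\geq5$.
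\end{corollary}
\begin{proof}
At $\bar f$ we have $p_i^\pm=\sqrt\sigma/\bar f$. So $\chi_1(\bar f)=0$, while $\chi_0(\bar f)=(a-\bar f-N\sqrt\sigma)/\bar f>0$. Thus $\bar f$ is not a pole, and Theorem~\ref{thm:scalar} gives the stated set. The function $\pi$ is analytic and algebraic on $(0,\bar f)$, with limits $0$ and $+\infty$ at the two ends. It therefore takes every positive value, and takes each value finitely often. The claims now follow from the description of $\Sigma_N$.
\end{proof}

The threshold on $a$ is the one that appears in~\cite{cavalagli} for the maximal number of scalar equilibria.

\section{Examples}\label{sec:examples}
We give two exact examples with two copies. The first shows that copies of a scalar game can lose stability, although by Corollary~\ref{cor:scalar} they cannot gain it. Let $N=4$, $\gamma=1/2$, $a=3$ and $(\sigma_i)=(\frac14,\frac3{16},\frac3{16},\frac3{16})$. Then $\bar f=1$, and at $f=1$
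\[
\chi_0=\tfrac34,\qquad\chi_1=0,\qquad\chi_2=\chi_3=\chi_4=\tfrac12.
\]
Equation~\eqref{eq:projections} has no scalar solution at $f=1$, so every FNE of $\G$ is stable. Now let $\Pi_2,\Pi_3,\Pi_4$ project onto three lines of $\R^2$ at mutual angles of $60^\circ$. Their sum is $\frac32I$. Hence $K_1=-\frac12I$ and $K_i=-\frac14I-\frac12\Pi_i$, $i=2,3,4$, form an FNE of $\G^2$ with $F=I$, which is not stable.

The second example shows that stabilization by copies occurs in small games and survives perturbations of $a$ and the $Q_i$.

\begin{theorem}\label{thm:open}
Let $\gamma\in(0,1)$, $N=5$ and $n=4$. There is a nonempty open set of data $(a,Q_1,\ldots,Q_5)$ for which $\G$ has no stable FNE and $\G^2$ has one.
\end{theorem}
\begin{proof}
Let $\Delta=\diag(7/5,1/5)$ and define the planes
\[
L_i=\{(v,J^i\Delta v):v\in\R^2\}\subset\R^4,\qquad i\in[4],
\]
with indices taken modulo $4$. Let $W_i$ be $1/5$ times the projection onto $L_i^\perp$, and let $W_5=I-\sum_{i\leq4}W_i\succ0$. In the coordinate $v$, the inner product between $L_i$ and $L_l$ has the invertible matrix
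\begin{equation}\label{eq:pairing}
\begin{cases}
I+\frac7{25}J,&l=i+1,\\
\frac{24}{25}\diag(-1,1),&l=i+2.
\end{cases}
\end{equation}

Suppose that $\delta_1(W)=0$. Then $\R^4$ is an orthogonal sum of subspaces of $L_1,\ldots,L_4$. By~\eqref{eq:pairing}, any two of their dimensions add up to at most $2$, so all four are lines. In the coordinate $v$, each line is the next one rotated by $90^\circ+\varphi$, where $\varphi=\arctan(7/25)$. Going around the cycle, $4\varphi$ must be a multiple of $180^\circ$. This is false, since $0<\varphi<45^\circ$. Hence $\delta_1(W)>0$.

Over $\mathbb C$, take the eigenvectors $v_i=(1,(-1)^i\mathrm i)$ of $J$. By~\eqref{eq:pairing}, the vectors $z_i=(v_i,J^i\Delta v_i)$ are an orthogonal basis of $\mathbb C^4$. Let $E_i$ project onto $z_i$, and let $E_5=0$. Realification gives $\delta_2(W)=0$.

Apply Proposition~\ref{prop:game} with $r=1$ and small $\eps$. Every FNE of $\G_{W,\eps}$ has $\rho(F)>1$, while $\G_{W,\eps}^2$ has an FNE with $F=(1-\eps^2)I$. Appendix~\ref{app:open} shows that nearby data also have no stable FNE for one copy and a stable FNE for two.
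\end{proof}

Consequently, for these games, a criterion that gives the same answer for $\G$ and $\G^2$ cannot be necessary and sufficient for the existence of a stable FNE, even for almost all data. This rules out every criterion that uses only $a$, $\gamma$, and norms or extreme eigenvalues of polynomials in the $Q_i$.

\section{Conclusions}
Independent copies of an LQ game can be coupled by their linear feedback equilibria. For scalar games, all such equilibria are described by weighted sums of projections, and the existence of a stable FNE does not depend on the number of copies. With matrix state weights and at least five players, it is undecidable whether some number of copies of a discounted game has a stable FNE, and the worst equilibrium cost per copy is uncomputable. Whether these two problems are algorithmically solvable for two, three or four players remains open.

\appendices
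\section{Proof of Proposition~\ref{prop:five}}\label{app:five}
The construction uses two classical devices: the representation of a graph by orthogonality relations among vectors~\cite{lovasz}, and the encoding of an operator by four subspaces~\cite{gp}.

\emph{The subspaces.} Let the system have $d$ elements and $k$ classes. Let $R\in\{0,1\}^{k\times d}$ be the matrix whose column $R_j$ indicates the class of $j$. Define $\Gamma\in\mathbb Q^{\ell\times d}$ as follows. For each conflict $\{j,l\}$, take one row with entries $1/d$ in columns $j$ and $l$ and zeros elsewhere. Then add rows with a single nonzero entry $1/d$ until every column has $d^2$ nonzero entries. Each column receives at least one such row, so $\Gamma$ has the left inverse $\Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top$. The columns $\Gamma_j$ are unit vectors. For $j\neq l$, the product $\Gamma_j^\top\Gamma_l$ is $1/d^2$ if $\{j,l\}\in\mathcal E$ and $0$ otherwise.

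For $j\in[d]$ put
\[
\lambda_j=\tfrac12\big(j+1-\tfrac1{j+1}\big),\qquad\mu_j=\tfrac12\big(j+1+\tfrac1{j+1}\big).
\]
The $\lambda_j$ are positive and distinct, and $\mu_j^2=1+\lambda_j^2$. Let $\Lambda=\diag(\lambda_j)$, $M=\diag(\mu_j)$, and
\begin{gather*}
(A_3,B_3)=(-\Lambda^{-1},0),\\
(A_4,B_4)=(\Lambda,M),\qquad(A_5,B_5)=(\Lambda,-M).
\end{gather*}
For each $j$, the three vectors $o_{ij}=(1,(A_i)_{jj},(B_i)_{jj})$, $i=3,4,5$, are orthogonal. With $\Omega_i=\diag(|o_{ij}|^{-2})_{j\in[d]}$ this gives
\begin{equation}\label{eq:frame}
\sum_{i=3}^5\frac{o_{ij}o_{ij}^\top}{|o_{ij}|^2}=I_3,\qquad\text{and hence}\qquad\sum_{i=3}^5A_i\Omega_i=0.
\end{equation}
Let $n=d+\ell+k$, and write the vectors of $\R^n$ as $(\xi,\eta,\psi)\in\R^d\oplus\R^\ell\oplus\R^k$. Let $L_1$ and $L_2$ be the first and second summands. For $i=3,4,5$, let $L_i$ be the range of
\[
U_i=\begin{bmatrix}I\\ \Gamma A_i\\ RB_i\end{bmatrix}.
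\]

\emph{The test.} For $i=3,4,5$, the nonnegative quadratic form
\begin{align*}
w_i={}&(\Gamma^+\eta-A_i\xi)^\top\Omega_i(\Gamma^+\eta-A_i\xi)\\
&+|\eta-\Gamma\Gamma^+\eta|^2+|\psi-RB_i\xi|^2
\end{align*}
vanishes exactly on $L_i$. By~\eqref{eq:frame}, the sum $w_3+w_4+w_5$ has no term coupling $\xi$ with $\eta$. It can thus be written as $w'(\eta,\psi)+w''(\xi,\psi)$ with rational quadratic forms $w'$ and $w''$. Compute a rational $\kappa>0$ so small that
\[
|\eta|^2+\tfrac12|\psi|^2-\kappa w'\qquad\text{and}\qquad|\xi|^2+\tfrac12|\psi|^2-\kappa w''
\]
are positive definite in $(\eta,\psi)$ and in $(\xi,\psi)$, respectively. Let $W_1$ and $W_2$ be the matrices of these two forms on $\R^n$, and let $W_i$ be the matrix of $\kappa w_i$ for $i=3,4,5$. Then $\sum_iW_i=I$ and $\ker W_i=L_i$. If $N>5$, halve these five matrices, and set $W_i=I/(2N-10)$ and $L_i=\{0\}$ for $i>5$.

\emph{Proof of (i).} Let $y_jy_l=0$ for all conflicts. Denote by $e_j$ the coordinate vectors of $\R^d$. The vector $U_ie_j\in L_i$ is the image of $o_{ij}$ under the isometry $e_j\oplus\Gamma_j\oplus R_j:\R^3\to\R^n$. Let $z_{ij}$ be its normalization. For fixed $j$, the three vectors $z_{ij}$ are orthogonal. For $j\neq l$, the product $z_{ij}^\top z_{i'l}$ vanishes unless $\{j,l\}$ is a conflict, in which case $y_jy_l=0$. Thus the projections $z_{ij}z_{ij}^\top\otimes y_j$ are mutually orthogonal, and
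\[
E_i=\sum_jz_{ij}z_{ij}^\top\otimes y_j,\qquad i=3,4,5,
\]
are projections. By~\eqref{eq:frame}, their sum is $\Xi_1\oplus\Xi_2\oplus I$, where
\[
\Xi_1=\sum_je_je_j^\top\otimes y_j,\qquad\Xi_2=\sum_j\Gamma_j\Gamma_j^\top\otimes y_j.
\]
The third block is $I$ because the $y_j$ sum to $I$ on each class. Since $E_3+E_4+E_5$ is a projection, so are $\Xi_1$ and $\Xi_2$. Put $E_1=(I-\Xi_1)\oplus0\oplus0$, $E_2=0\oplus(I-\Xi_2)\oplus0$, and $E_i=0$ for $i>5$. This is a resolution with $W_iE_i=0$ for all $i$.

\emph{Proof of (ii).} Let $(E_i)$ attain $\delta=\delta_m(W)$. Write $X\approx X'$ if $\|X-X'\|_F^2\leq cm\delta$, where $c$ is computable from the constraint system and independent of $m$. This relation is preserved by taking blocks, and by multiplication with matrices whose spectral norm has a computable bound independent of $m$. All factors below are of this kind.

Let $\Pi_i$ project onto $L_i\otimes\R^m$. The smallest nonzero eigenvalue of $W_i$ has a computable positive lower bound, and $\|W_i^{1/2}E_i\|_F^2\leq nm\delta$. Hence $(I-\Pi_i)E_i\approx0$, and so $E_i\approx\Pi_iE_i\Pi_i$. For $i=3,4,5$ we can write $\Pi_iE_i\Pi_i=U_iY_iU_i^\top$. Here $Y_i$ is the top left block of $\Pi_iE_i\Pi_i$, so $0\preceq Y_i\preceq I$.

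The projection $E=E_3+E_4+E_5$ now has two descriptions:
\[
E\approx\sum_{i=3}^5U_iY_iU_i^\top,\qquad E\approx I-\Pi_1E_1\Pi_1-\Pi_2E_2\Pi_2.
\]
Split $E$ into $3\times3$ blocks according to $(\xi,\eta,\psi)$. By the second description, the off-diagonal blocks are $\approx0$ and $E_{33}\approx I$. Since $E^2=E$, it follows that $E_{22}^2\approx E_{22}$.

Let $Y=Y_4+Y_5$. By the first description, $E_{21}\approx\Gamma(\Lambda Y-\Lambda^{-1}Y_3)$, so $Y_3\approx\Lambda^2Y$. As $Y_3$ and $Y$ are symmetric, $\Lambda^2Y\approx Y\Lambda^2$. The $\lambda_j^2$ are distinct, so the $m\times m$ blocks of $Y$ satisfy $Y_{jl}\approx0$ for $j\neq l$. Put $\tilde y_j=\mu_j^2Y_{jj}$ and $D=\diag(\tilde y_1,\ldots,\tilde y_d)$. Then
\begin{align*}
E_{22}&\approx\Gamma(\Lambda^{-1}Y_3\Lambda^{-1}+\Lambda Y\Lambda)\Gamma^\top\approx\Gamma D\Gamma^\top,\\
E_{33}&\approx RMYMR^\top\approx RDR^\top.
\end{align*}
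The relation $E_{33}\approx I$ says that $\sum_j\tilde y_j\approx I$ on each class. Multiplying $E_{22}^2\approx E_{22}$ by $\Gamma^+$ on the left and by its transpose on the right gives $D\Gamma^\top\Gamma D\approx D$. The $(j,l)$ block of this relation gives $\tilde y_j\tilde y_l\approx0$ for every conflict, and in particular within each class.

The $\tilde y_j$ are symmetric with $\|\tilde y_j\|\leq\mu_d^2$. Lemma~\ref{lem:round}, applied to each class, yields an $m$-assignment with $y_j\approx\tilde y_j$. Then $y_jy_l\approx0$ for every conflict. Since $\tau(y_jy_l)=\|y_jy_l\|_F^2/m$, the violation is at most $c_1\delta$ with $c_1$ computable.\hfill$\square$

\section{End of the Proof of Theorem~\ref{thm:open}}\label{app:open}
\emph{One copy.} Suppose that a sequence of games with stable FNE converges to $\G_{W,\eps}$. By Lemma~\ref{lem:bound}, a subsequence of the corresponding solutions of~\eqref{eq:riccati} converges. The limit solves~\eqref{eq:riccati} with $P_i\succeq\gamma Q_i\succ0$ and $T\succeq aI$. It is an FNE of $\G_{W,\eps}$ with $\rho(F)\leq1$, a contradiction.

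\emph{Two copies.} Consider~\eqref{eq:riccati}, in the form $T(P_i-\gamma Q_i)T=\alpha(P_i+P_i^2)$, for complex Hermitian $4\times4$ unknowns $P_i$. The realification of a solution with $P_i\succ0$ and $T\succ aI$ is a stable FNE of $\G^2$. For $\G_{W,\eps}$, one such solution is $P_i=C_i+\beta E_i$, by the computation in Proposition~\ref{prop:game}(i). By the implicit function theorem, it suffices to show that the linearization at this solution is injective when $\eps$ is small.

Let $(\dot P_i)$ be in its kernel. Put $H=\theta^{-1}\sum_i\dot P_i$ and $b=1/\zeta-1$. Using $P_i-\gamma Q_i=\zeta(P_i+P_i^2)$ and $\alpha=\zeta\theta^2$, the linearized equations are
\[
H(P_i+P_i^2)+(P_i+P_i^2)H=P_i\dot P_i+\dot P_iP_i-b\dot P_i.
\]
Fix $i$ and an orthonormal basis that diagonalizes $W_i$ and $E_i$. Call a basis vector \emph{high} if it lies in the range of $E_i$, and \emph{low} otherwise. The eigenvalue of $P_i$ is $b-2\eps$ on a high vector. It is $\eps(2-w)$ on a low vector, where $w\in[0,1]$ is the eigenvalue of $W_i$. Corresponding entries $\dot p$ of $\dot P_i$ and $\hat h$ of $H$ therefore satisfy
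\[
\begin{array}{ll}
\dot p=(2\theta+O(\eps))\hat h&\text{(high, high)},\\
\dot p=O(\eps)\hat h&\text{(low, low)},\\
\hat h=-c\,\eps w\,\dot p\ \text{ with }c>0&\text{(mixed)}.
\end{array}
\]
The range of $E_i$ lies in $\ker E_j$ for $j\neq i$. Compressing $\theta H=\sum_j\dot P_j$ by $E_i$ thus gives $\theta E_iHE_i=2\theta E_iHE_i+O(\eps)\|H\|_F$, so $\|E_iHE_i\|_F=O(\eps)\|H\|_F$. In the sum $\theta\|H\|_F^2=\sum_i\tr(H\dot P_i)$, the mixed entries contribute nonpositive terms, and the others contribute $O(\eps)\|H\|_F^2$. For small $\eps$ this forces $H=0$.

Only mixed entries with $w=0$ can now be nonzero. Hence $\dot P_5=0$ and, for $i\in[4]$, $\dot P_i=z_i\dot z_i^*+\dot z_iz_i^*$, where $\dot z_i$ lies in the complexification of $L_i$ and is orthogonal to $z_i$. From $\sum_i\dot P_i=0$ we get
\[
\dot z_i^*z_{i+1}+z_i^*\dot z_{i+1}=0.
\]
Write the coordinate of $\dot z_i$ as $s_i\bar v_i+s_i'v_i$, and put $\omega_i=v_i^*(I+\frac7{25}J)v_i$. This number is nonzero and has argument $\pm\varphi$. Since $v_{i+1}=\bar v_i$, we have $\omega_{i+1}=\bar\omega_i$, and by~\eqref{eq:pairing} the last display becomes $\bar s_i\bar\omega_i+s_{i+1}\omega_i=0$. Applying this relation four times gives $s_i=e^{\pm8\mathrm i\varphi}s_i$. As $0<8\varphi<360^\circ$, all $s_i$ vanish. Each $\dot z_i$ is then both parallel and orthogonal to $z_i$, so $\dot P_i=0$.\hfill$\square$

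\end{document}
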